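# Thirty-Nine Draws, Any Estimator: Finite-sample bootstrap inference in non-Gaussian SVARs, identified or not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bootstrap theory for non-Gaussian structural VARs assumes that the model is identified and that the estimator is regular. We show that neither assumption is needed. Re-estimate the impact matrix on $M$ random halves of the innovations, using any equivariant algorithm. Once the columns are correctly labeled and signed, the range of the $M$ estimates covers the normalized impact effect of a symmetric shock with probability at least $1-2/(M+1)$. This holds at every sample size and with any number of Gaussian shocks. In regular cases the 95% interval is asymptotically about 10% longer than the Wald interval. Checking that the replications agree gives a finite-sample test of the null of non-identification, with an error bound for the intervals reported afterwards. The results rest on an extension of Hartigan's typical value theorem to arbitrary odd statistics, which has a counterpart with a sharp exponent for Efron's bootstrap. It follows that the bootstrap normality diagnostic, run with an omnibus test, is consistent for every equivariant estimator that fits the innovation covariance. With estimated autoregressive coefficients the bounds hold asymptotically, uniformly over the shock distributions, once a small amount of noise is added to the residuals.

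## 1. Introduction

What can bootstrap replications tell us about a structural model that may not be identified? The question is pressing for structural vector autoregressions (SVARs) identified through non-Gaussianity. Independent shocks determine the impact matrix when at most one of them is Gaussian (Comon, 1994; Lanne et al., 2017; Gouriéroux et al., 2017). The researcher does not know whether this condition holds, and conventional inference is unreliable when it nearly fails (Montiel Olea et al., 2022).

Junare (2026), building on Cavaliere et al. (2025), proposes to let the replications decide. One tests the bootstrap estimates of the impact matrix for normality and, if the test does not reject, reports the usual intervals. Three matters remain open. The validity of the reported intervals is argued only under strong identification. Identification is the null hypothesis, so the probability of endorsing an unidentified model is not controlled. Finally, the argument for power infers from a flat limiting likelihood that the replications cannot concentrate. This needs proof, because all replications come from one sample and could share its accidental features.

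We provide three main results, stated first for observed innovations. *First*, half-sample replications give confidence sets for impact effects that are valid in finite samples, whatever the strength of identification and whatever equivariant estimator is used (Proposition 2.3). The estimator need not be smooth or consistent. The only way in which weak identification can invalidate the range of the replications is through wrong column labels or signs. *Second*, a check that the replications agree is a finite-sample test of the null that two or more shocks are Gaussian. Its power tends to one whenever the estimator is consistent, and the probability of passing it and then missing the true effect is bounded (Proposition 3.1). *Third*, with $k\ge2$ Gaussian shocks an omnibus normality diagnostic flags at least $k$ columns with probability tending to one (Proposition 3.2). Proposition 4.1 carries these results over to least squares residuals, and the third to the residual-based moving block bootstrap.

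The common idea is that a replication does not see the observations it leaves out. Reflecting the observations it does use produces an equally likely data set on which that replication is reflected. This limits how often all replications can fall on the same side of the truth (Propositions 2.1 and 2.2).

The closest earlier result is the typical value theorem of Hartigan (1969), which gives exact intervals for a center of symmetry from subsample means. It extends to M-estimators with a monotone score (Efron, 1982), but the proof needs that additive structure. Kuchibhotla et al. (2024) treat arbitrary median-unbiased estimators by using disjoint batches. At the 95% level each estimate then uses a fifth or a sixth of the data, and the interval is roughly 40% longer than the Wald interval. Austern and Syrgkanis (2020) study the bootstrap for general statistics under stability conditions. Our counting step is the tournament argument of Landau (1953), used for prediction intervals by Barber et al. (2021) and for regression tests by Guan (2024).

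Within the SVAR literature, Drautzburg and Wright (2023) and Hoesch et al. (2024) obtain identification-robust sets by inverting tests over the structural parameters and projecting. Sign-flip randomization tests are exact, but they must be recomputed at each hypothesized value. Our sets need $M$ estimations in total. Nordhausen et al. (2017), Maxand (2020) and Guay (2021) study large-sample tests for the number of Gaussian components. Meinecke et al. (2002) and Himberg et al. (2004) use agreement across resamples to judge whether independent components are reliable, without a finite-sample guarantee.

Section 2 develops the inequalities and the confidence sets. Section 3 treats the diagnostics, Section 4 the estimated dynamics, and Section 5 concludes. Proofs are in Appendix B.

## 2. Inference in non-Gaussian SVARs

Consider
$$y_t=\Pi Y_{t-1}+u_t,\qquad u_t=B\varepsilon_t,\qquad t=1,\dots,T,$$
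where $y_t\in\mathbb R^n$, $Y_{t-1}=(y_{t-1}',\dots,y_{t-p}')'$ and $B$ is nonsingular. Until Section 4 the innovations $u_t$ are observed, as in independent component analysis or when $\Pi$ is given. We write $e_j$ for the $j$th unit vector, $\|\cdot\|$ for the operator norm, and $\mathbb P^*$ for probability conditional on the data.

### 2.1. Equivariant estimation

An estimator $\hat B$ maps a finite sequence in $\mathbb R^n$ to a nonsingular matrix, defined up to the order and signs of its columns. It may be randomized, and it may report failure. It is *equivariant* if, for every nonsingular $A$ and every vector $\mu$,
$$\hat B(Az_1+\mu,\dots,Az_N+\mu)\overset{d}{=}A\hat B(z_1,\dots,z_N).$$
Failure is unaffected by multiplication by $A$. All estimators below are equivariant.

Maximum likelihood on centered data, with a common sign-invariant family of shock densities, has this property when its maximizer is unique up to labels. Any algorithm can be given the property. One centers and whitens the input, applies a uniformly distributed orthogonal matrix, runs the algorithm and transforms back. Local optima and early stopping are therefore allowed.

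### 2.2. Two reflection inequalities

In this subsection $X=(X_1,\dots,X_T)$ has coordinates in an arbitrary measurable space. A map $\tau$ of that space with $\tau\circ\tau=\mathrm{id}$ is a *symmetry* if applying it at any fixed set of dates leaves the law of $X$ unchanged. A real statistic $f$, possibly randomized, is *odd* if
$$f(\tau z_1,\dots,\tau z_N)\overset{d}{=}-f(z_1,\dots,z_N)$$
for every input. A *half-sample* keeps each date independently with probability $1/2$.

**Proposition 2.1.** *Let $\tau$ be a symmetry and $f$ an odd statistic, with values $f_1^*,\dots,f_M^*$ on $M$ independently drawn half-samples. For every $T$ and every integer $s\ge0$,*
$$\mathbb P\big(\text{at most } s \text{ of the } f_m^* \text{ are } \le 0\big)\le\frac{2s+1}{M+1}.$$
*In particular,*
$$\mathbb P\Big(\min_m f_m^*\le0\le\max_m f_m^*\Big)\ge1-\frac2{M+1}.\tag{2.1}$$

*Proof.* See Appendix B.1.

A general resampling scheme is a random sequence of dates, independent of the data. We say that it has *omission rate* $(q,\epsilon)$, with $0<q\le1/2$, if the following coupling exists. The dates are partitioned into fixed cells. Each cell is marked with probability $q$, independently of the other cells and of the data. With probability at least $1-\epsilon$, the resample uses no date from a marked cell.

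**Proposition 2.2.** *Let $\tau$ be a symmetry, and let $f^*$ be the value of an odd statistic on a resample with omission rate $(q,\epsilon)$. Put $\pi^*=\mathbb P^*(f^*\le0)$. For every $\delta\ge0$,*
$$\mathbb P(\pi^*\le\delta)\le(2\delta)^{q/(1-q)}+\epsilon^{q}.\tag{2.2}$$
*Half-sampling has omission rate $(1/2,0)$. As $T\to\infty$, Efron's bootstrap has omission rate $(q,o(1))$ for every $q<1/e$. The moving block bootstrap with block length $\ell=o(T)$ has omission rate $(0.03,o(1))$.*

*Proof.* See Appendix B.2.

**Remark 2.1 (Sharpness).** Let the $X_t$ be i.i.d. standard normal and $\tau x=-x$. The sample mean attains (2.1) as $T\to\infty$.

For half-sampling, (2.2) can hold with equality. Let $f^*$ be the sign of the first retained observation among $X_1,\dots,X_j$, and a random sign if none is retained. (The date may be recorded as part of the observation.) Then $\pi^*=2^{-j-1}$ with probability $2^{-j}$.

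For Efron's bootstrap the limiting bound is $(2\delta)^{1/(e-1)}$, and the exponent cannot be raised. If $f^*$ is the sum of the distinct resampled values, then $\pi^*\xrightarrow{d}\Phi(\sqrt{e-1}\,Z)$ with $Z$ standard normal. The left side of (2.2) therefore tends to $\Phi(\Phi^{-1}(\delta)/\sqrt{e-1})$, which is $\delta^{1/(e-1)+o(1)}$ as $\delta\to0$.

### 2.3. Bootstrap inference

Let $b=Be_j$ be the impact vector of the shock of interest. The target is $\theta=\theta(b)$, where $\theta(v)=a'v/c'v$ for known vectors $a,c$, and $c'b\ne0$. The entries of the impact matrix normalized to a unit diagonal have this form.

**Assumption 2.1.** Reversing the sign of $\varepsilon_{j,t}$ at any fixed set of dates leaves the joint law of $(\varepsilon_1,\dots,\varepsilon_T)$ unchanged.

No moments are required. The other shocks may be skewed, Gaussian or dependent on one another, and all shocks may share a stochastic volatility factor.

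**Remark 2.2 (Skewed shocks).** Suppose the $\varepsilon_t$ are i.i.d. and shock $j$ is independent of the others, with an arbitrary law. Then Assumption 2.1 holds for the differences $u_{t+H}-u_t$, $t\le H=\lfloor T/2\rfloor$. These have the same impact matrix and, by Cramér's theorem, the same set of Gaussian shocks. Symmetry can thus always be arranged, at a cost in efficiency.

Let $B_1^*,\dots,B_M^*$ be the estimates from $M$ half-samples. A candidate impact vector $v$ labels them as follows. For a matrix $x$, the entries of $x^{-1}v$ are the loadings of the estimated shocks on the candidate shock. Let $x[v]$ be the column of $x$ with the largest absolute loading, signed so that the loading is positive. In case of a tie, add the tied signed columns.

We *reject* $v$ if the numbers
$$(a-\theta(v)c)'B_m^*[v],\qquad m=1,\dots,M,$$
are all positive or all negative. A failed replication contributes zero. Let $\mathcal B$ be a set of candidates with $c'v\neq0$, for example those satisfying the sign restrictions used to name the shock. Define
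$$\Theta_M(\mathcal B)=\{\theta(v):v\in\mathcal B,\ v\text{ is not rejected}\}.$$

**Proposition 2.3.** *Under Assumption 2.1, for every $T$, every estimator and every possibly data-dependent $\mathcal B$,*
$$\mathbb P\big(\theta\in\Theta_M(\mathcal B)\big)\ge1-\frac2{M+1}-\mathbb P(b\notin\mathcal B).$$

*Proof.* See Appendix B.3.

Put $\theta_m^*=\theta(B_m^*[b])$. When the normalizing entries $c'B_m^*[b]$ have a common sign, $b$ escapes rejection exactly when $\min_m\theta_m^*\le\theta\le\max_m\theta_m^*$. So the plain range of correctly labeled replications is valid. Under weak identification different candidates label the replications differently, and this is what widens $\Theta_M$. Under strong identification little is lost.

**Corollary 2.1 (Length in regular cases).** *In addition to Assumption 2.1, let the $u_t$ be i.i.d. with a fixed law. Let $\hat B$ be consistent for $B$, and let $\theta(\hat B[b])$ be asymptotically linear with asymptotic variance $V>0$. Let $\mathcal B\ni b$ be a fixed compact set on which $e_j'B^{-1}v>\max_{l\ne j}|e_l'B^{-1}v|$. For fixed $M$, with probability tending to one, $\Theta_M(\mathcal B)\subset[\min_m\theta_m^*,\max_m\theta_m^*]$. Moreover,*
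$$\sqrt{T/V}\,(\theta_m^*-\theta)_{m\le M}\xrightarrow{d}(Z_0+Z_m)_{m\le M},$$
*with $Z_0,\dots,Z_M$ independent standard normal, and the coverage tends to $1-2/(M+1)$.*

*Proof.* See Appendix B.3.

With $M=39$ the level is 95%. The limiting half-length has mean 2.15 standard errors, against 1.96 for the Wald interval.

## 3. Bootstrap Diagnostic

### 3.1. A finite-sample diagnostic

We now use no prior labeling information. The half-sample replications *agree* if none has failed and their columns can be ordered and signed so that
$$\|(B_l^*)^{-1}B_m^*-I\|\le0.075\qquad\text{for all } l,m.\tag{3.1}$$
When such an alignment exists, it is found by rounding $(B_1^*)^{-1}B_m^*$. Let
$$\mathcal R=\{\pm e_i\}\cup\{(\pm e_i\pm e_l)/\sqrt2:\ i\ne l\}.$$
Thus $B_m^*r$, for $r\in\mathcal R$, is a signed column or an equal mixture of two columns. Distinct members of $\mathcal R$ are at least $45^\circ$ apart.

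For aligned replications, let $\mathcal I(r)$ be the set of $\vartheta$ for which the numbers $(a-\vartheta c)'B_m^*r$ are neither all positive nor all negative. If the $c'B_m^*r$ have a common sign, $\mathcal I(r)$ is the range of the estimates $\theta(B_m^*r)$.

**Proposition 3.1.** *The following hold for every $n$, $T$, $M$ and every estimator.*

**(i)** *If two shocks are i.i.d. Gaussian sequences, independent of each other and of the remaining shocks, then*
$$\mathbb P(\text{the replications agree})\le\frac4{M+1}.$$

**(ii)** *Under Assumption 2.1, the following has probability at least $1-2/(M+1)$: either the replications do not agree, or some $r\in\mathcal R$ lies within $10^\circ$ of $(B_1^*)^{-1}b$ and $\theta\in\mathcal I(r)$.*

*Proof.* See Appendix B.4.

By (i), agreement among 79 replications rejects non-identification at the 5% level. If the data are i.i.d. and the estimator is consistent, each replication converges to $B$, so the power tends to one. By (ii), the interval reported after the diagnostic needs no Bonferroni correction. Conditional on agreement, its error probability is at most $2/\{(M+1)\,\mathbb P(\text{agree})\}$. What remains for the researcher is to name the shock among directions at least $45^\circ$ apart.

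**Remark 3.1 (The mixtures cannot be dropped).** For $n=2$, take a consistent estimator and replace its columns by their sum and difference, divided by $\sqrt2$. The result is equivariant, and its replications agree with probability tending to one. No statement about all estimators can exclude this case.

**Remark 3.2 (The tolerance).** The constant in (3.1) comes from a worst-case argument and is demanding at macroeconomic sample sizes. Proposition 2.3 needs no tolerance, and for $n=2$ neither does the test. Under two Gaussian shocks every direction is a true impact direction for some admissible $B$. The share $\lambda$ of directions rejected in Section 2.3 therefore has mean at most $2/(M+1)$. By Markov's inequality, $2/\{(M+1)\lambda\}$ is a valid $p$-value.

### 3.2. The normality diagnostic

Let $B^*$ be a replication under any of the three schemes in Proposition 2.2. Its columns may be labeled by any rule, including one that uses the full sample. Let $\Delta_{ij}$ be the Kolmogorov distance from the bootstrap law of $B_{ij}^*$ to the family of normal laws.

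**Proposition 3.2.** *Let the $\varepsilon_t$ be i.i.d. with independent, mean-zero, unit-variance components, of which $k\ge2$ are Gaussian. Suppose that $B^*B^{*\prime}\to BB'$ in probability. Then, for every $\delta_T\to0$,*
$$\mathbb P\Big(\max_i\Delta_{ij}>\delta_T\text{ for at least } k \text{ columns } j\Big)\to1.$$

*Proof.* See Appendix B.5.

Consider a test that rejects when the empirical distribution of $M$ replications is further than $c_M\to0$, in Kolmogorov distance, from the fitted normal law. Take $\delta_T=c_M+M^{-1/4}$ and apply the Dvoretzky–Kiefer–Wolfowitz inequality. The test then flags at least $k$ columns with probability tending to one, at any rate $M\to\infty$. The conclusion persists along every sequence of weakly identified models contiguous to this one. It does not cover the Jarque–Bera and Doornik–Hansen tests, which see only skewness and kurtosis.

## 4. Estimated Dynamics

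Least squares residuals differ from the innovations by terms of order $T^{-1/2}$, and an arbitrary algorithm may react to such differences. We therefore limit its precision.

Fix any $h>0$. A *dithered* estimator first adds independent $\mathcal N(0,h^2\hat\Sigma)$ noise to each input vector, where $\hat\Sigma$ is the sample covariance of the input. It then applies an equivariant estimator that ignores the order of the observations. The result is again equivariant. In the population, dithering adds independent Gaussian noise to each shock, which changes neither $\theta$ nor the set of Gaussian shocks.

**Assumption 4.1.** The VAR is stable and stationary, with fixed $\Pi$ and $B$. The $\varepsilon_t$ are i.i.d. with mean zero, identity covariance and fourth moments below a fixed bound. Their law may depend on $T$.

**Proposition 4.1.** *Let Assumption 4.1 hold, and compute a replication of a dithered estimator from one of the following:*

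- *a half-sample of the least squares residuals;*
- *a half-sample of their differences, as in Remark 2.2;*
- *the residual-based moving block bootstrap of Appendix A.2, with $\ell=o(\sqrt T)$.*

*Conditionally on the shocks, its law is within $o_p(1)$ in total variation of the law obtained by resampling the true innovations, or their differences, instead. The convergence is uniform over the estimators and the shock laws.*

*Consequently, under their respective hypotheses, Propositions 2.3 and 3.1 hold for residuals up to a uniform $o(1)$ term when $M$ is fixed, and Proposition 3.2 holds as stated.*

*Proof.* See Appendix B.6.

No identification condition enters, so the uniformity covers strong, weak and absent identification alike.

## 5. Conclusion

Bootstrap replications carry valid information about a non-Gaussian SVAR even when the estimator has no normal limit. Correctly labeled half-sample replications cover the true impact effect at a known finite-sample rate. Their agreement is evidence of identification with a known error probability. The reflection inequalities behind these facts are not specific to SVARs. They apply, for instance, to every regression- and sign-equivariant estimator in a fixed-design regression with independent symmetric errors.

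Several questions remain. The results concern normalized impact effects and say nothing about shock variances. Responses at longer horizons must also account for the uncertainty in $\Pi$. With estimated dynamics the guarantees are asymptotic and are not claimed to be uniform in $h$. The largest valid tolerance in (3.1) is unknown.

## Appendix A. Preliminaries

### A.1. Published results used in the proofs

*Reverse hypercontractivity* (Borell, 1982; Mossel et al., 2006). Let $\sigma$ be uniform on $\{-1,1\}^K$. Obtain $\tilde\sigma$ by reversing each coordinate independently with probability $q\in(0,1/2]$. For all subsets $A_1,A_2$ of the cube,
$$\mathbb P(\sigma\in A_1,\ \tilde\sigma\in A_2)\ge\{\mathbb P(\sigma\in A_1)\,\mathbb P(\sigma\in A_2)\}^{1/(2q)}.\tag{A.1}$$

*Bauer–Fike theorem.* If $S$ is symmetric, every eigenvalue of $S+E$ lies within $\|E\|$ of an eigenvalue of $S$.

### A.2. Residual-based moving block bootstrap

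This is the algorithm of Brüggemann et al. (2016), as used by Junare (2026).

1. Draw $\lceil T/\ell\rceil$ independent uniform blocks of $\ell$ consecutive dates. Join them and keep the first $T$ dates, $I_1,\dots,I_T$.
2. Set $u_i^*=\hat u_{I_i}-\mathbb E^*\hat u_{I_i}$, where the $\hat u_t$ are the least squares residuals.
3. Generate $y_i^*=\hat\Pi Y_{i-1}^*+u_i^*$ from zero starting values.
4. Re-estimate the VAR by least squares, obtaining $\hat\Pi^*$, and apply $\hat B$ to the new residuals.

In Sections 2 and 3 only the dates from step 1 are used.

## Appendix B. Proofs

### B.1. Proof of Proposition 2.1

**Lemma B.1 (Reflected copies).** *Let $\tau$ be a symmetry. Let $g$ be a randomized statistic with values in a space carrying an involution, also written $\tau$, such that $g(\tau z)\overset d=\tau g(z)$ for every input $z$. Then there is a random array $(x_{lm})$, indexed by distinct $l,m\in\{0,\dots,M\}$, such that:*

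1. *$x_{ml}=\tau x_{lm}$;*
2. *each row $(x_{lm})_{m\ne l}$ has the joint law of $M$ half-sample replications of $g$.*

*Proof.* Let $R_0,\dots,R_M$ be independent uniform subsets of the dates, independent of $X$. Let $X^l$ be $X$ with $\tau$ applied on $R_l$, and let $S_{lm}$ be the symmetric difference of $R_l$ and $R_m$. By symmetry, $X^l\overset d=X$. Given $(X,R_l)$, the sets $S_{lm}$, $m\ne l$, are independent and uniform.

For $l<m$, evaluate $g$ on $(X_t^l)_{t\in S_{lm}}$ with fresh randomization, and call the result $x_{lm}$. Set $x_{ml}=\tau x_{lm}$. On $S_{lm}$ we have $X_t^m=\tau X_t^l$. Hence $x_{ml}$ has the conditional law of $g$ evaluated on $(X_t^m)_{t\in S_{lm}}$. The entries of any one row use independent randomizations, which gives the second property. ∎

Apply the lemma to $f$, with negation as the involution. Let $W$ be the set of rows having at most $s$ nonpositive entries. For each pair $l,m\in W$, at least one of $x_{lm}$ and $x_{ml}$ is nonpositive. Thus $\binom{|W|}2\le s|W|$, so $|W|\le2s+1$. All $M+1$ rows belong to $W$ with the same probability, which is therefore at most $(2s+1)/(M+1)$. Taking $s=0$ for $f$ and for $-f$ gives (2.1). ∎

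### B.2. Proof of Proposition 2.2

**The inequality.** Let $A$ be the set of samples with $\pi^*\le\delta$, and let $\alpha=\mathbb P(X\in A)$. Obtain $\tilde X$ by applying $\tau$ on every unmarked cell. Given the marks and the resampled dates, $\tilde X$ has the law of $X$.

When no marked cell is used, the resample from $\tilde X$ is the reflection of the resample from $X$. On that event we couple the two values of the statistic so that $\tilde f^*=-f^*$. One of them is then nonpositive. Therefore
$$\mathbb P(X\in A,\tilde X\in A)\le\mathbb P(X\in A,f^*\le0)+\mathbb P(\tilde X\in A,\tilde f^*\le0)+\epsilon\le2\delta\alpha+\epsilon.$$

For a lower bound, generate $X$ from a copy $X^0$ by applying $\tau$ on the cells where an independent uniform sign vector $\sigma$ equals $-1$. Let $\tilde\sigma$ be $\sigma$ reversed on the marked cells. Then $\tilde X$ corresponds to $-\tilde\sigma$. Conditionally on $X^0$, apply (A.1) to $A_1=\{\sigma:X\in A\}$ and $A_2=-A_1$. With Jensen's inequality this gives
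$$\mathbb P(X\in A,\tilde X\in A)\ge\mathbb E\big[\mathbb P(X\in A\mid X^0)^{1/q}\big]\ge\alpha^{1/q}.$$

Put $\kappa=(1-q)/q\ge1$ and $\alpha_0=(2\delta)^{1/\kappa}$. The two bounds yield $\alpha(\alpha^\kappa-\alpha_0^\kappa)\le\epsilon$. If $\alpha>\alpha_0$, the left side is at least $(\alpha-\alpha_0)^{1/q}$. This proves (2.2).

**Omission rates.** For half-sampling, mark the omitted dates.

For Efron's bootstrap, the set of unused dates is uniform given its size $U$, and $U/T\to1/e$ in probability. Order the dates at random, with the unused ones first. Mark the first $K$ of them, where $K$ is an independent Binomial$(T,q)$ variable. The marks are i.i.d., and $\mathbb P(K>U)\to0$ for $q<1/e$.

For moving blocks, use consecutive cells of length $\ell$. With probability tending to one, the block starts can be embedded in a Poisson process with mean $1.05/\ell$ at each admissible starting date. Let $Z_i$ indicate that cell $i$ contains no Poisson point, with $Z_0=1$. The $Z_i$ are independent with means at least $\nu=e^{-1.05}$, and cell $i$ is unused if $Z_{i-1}Z_i=1$.

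We use the thinning device of Liggett et al. (1997). Set $D_i=Z_{i-1}Z_i\chi_i$, with independent Bernoulli$(1/2)$ variables $\chi_i$. Condition on $D_{i-1}$ and on all $Z$ and $\chi$ with index at most $i-2$. If $D_{i-1}=1$, then $Z_{i-1}=1$. If $D_{i-1}=0$, the conditional probability that $Z_{i-1}=1$ is at least $\mathbb P(Z_{i-1}=1,\chi_{i-1}=0)\ge\nu/2$. Hence
$$\mathbb P(D_i=1\mid D_1,\dots,D_{i-1})\ge\nu^2/4>0.03.$$
Sequential thinning of the $D_i$ now produces i.i.d. Bernoulli$(0.03)$ marks. ∎

### B.3. Proofs of Proposition 2.3 and Corollary 2.1

Let $w'=e_j'B^{-1}$ and $\tau=I-2bw'$. This matrix reverses shock $j$ and leaves the other shocks unchanged, so it is a symmetry under Assumption 2.1. Since $w'b=1$ and $(a-\theta c)'b=0$,
$$\tau^2=I,\qquad\tau b=-b,\qquad(a-\theta c)'\tau=(a-\theta c)'.\tag{B.1}$$

The vector $x[b]$ does not depend on how the columns of $x$ are ordered or signed. Since $(\tau x)^{-1}b=-x^{-1}b$, we have $(\tau x)[b]=-\tau\,x[b]$. By (B.1) and equivariance, $f=(a-\theta c)'\hat B[b]$ is odd. By (2.1), $b$ is rejected with probability at most $2/(M+1)$. This proves the proposition.

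For the corollary, consistency and compactness imply that, with probability tending to one, $B_m^*[v]=B_m^*[b]$ for all $m$ and all $v\in\mathcal B$, and each $c'B_m^*[b]$ has the sign of $c'b$. This gives the inclusion.

Let $\psi$ be the influence function. Let $\sigma_{mt}$ equal $1$ if date $t$ is in half-sample $m$, and $-1$ otherwise. Then
$$\sqrt T(\theta_m^*-\theta)=T^{-1/2}\sum_t\psi(u_t)+T^{-1/2}\sum_t\sigma_{mt}\psi(u_t)+o_p(1).$$
The $M+1$ sums are uncorrelated, so the central limit theorem gives the stated limit. The range misses $\theta$ in the limit when $-Z_0$ is the largest or smallest of $-Z_0,Z_1,\dots,Z_M$, which has probability $2/(M+1)$. Together with the proposition, this determines the limiting coverage. ∎

### B.4. Proof of Proposition 3.1

Let $\tau=I-2bw'$ be any symmetry with $w'b=1$. Put $\eta=0.075$ and $\gamma=0.336$, so that $(1+\eta)^4-1<\gamma$. Call a matrix $x$ *$\tau$-stable* if $\|x^{-1}\tau x-Q\|\le\gamma$ for some signed permutation matrix $Q$. This property does not depend on the labeling of $x$.

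**Lemma B.2.** *Construct the array of Lemma B.1 for $g=\hat B$. If each of three rows passes the agreement check, every entry of those rows is $\tau$-stable.*

*Proof.* Write $x\approx y$ if $x^{-1}y$ is within $\eta$ of a signed permutation matrix. This holds for any two entries of an agreeing row, and it is preserved when both matrices are multiplied on the left by $\tau$. If rows $l,m,i$ agree and $x$ lies in row $l$, then
$$x\approx x_{lm}=\tau x_{ml}\approx\tau x_{mi}=x_{im}\approx x_{il}=\tau x_{li}\approx\tau x.$$
So $x^{-1}\tau x$ is a product of four matrices, each within $\eta$ of a signed permutation. The product is within $(1+\eta)^4-1$ of a signed permutation. ∎

**Lemma B.3.** *If $x$ is $\tau$-stable, there is $r\in\mathcal R$ such that*
$$\|x^{-1}bw'x-rr'\|\le\gamma/2\tag{B.2}$$
*and the angle between $x^{-1}b$ and $r$ is less than $10^\circ$.*

*Proof.* The matrix $I-Q$ is within $\gamma$ of $2x^{-1}bw'x$, which has rank one and eigenvalue $2$. Hence exactly one singular value of $I-Q$ exceeds $\gamma$. These singular values are the numbers $|1-\zeta|$, where $\zeta$ runs over the eigenvalues of $Q$.

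A signed cycle of length $m$ has as its eigenvalues the $m$th roots of $1$ or of $-1$. If $m\ge3$, or if $m=2$ and the roots are those of $-1$, one root has argument in $[60^\circ,180^\circ)$. It and its conjugate would give two singular values of at least $1$. So the only nontrivial cycles of $Q$ are sign changes and transpositions with eigenvalues $\pm1$. Each contributes a singular value $2$, so there is exactly one. Thus $Q=I-2rr'$ with $r\in\mathcal R$, which gives (B.2).

Applying (B.2) to $r$ shows that a multiple of $x^{-1}b$ lies within $\gamma/2$ of $r$. After choosing the sign of $r$, the angle is at most $\arcsin(0.168)<10^\circ$. ∎

**Part (i).** By rescaling the columns of $B$ and using translation invariance, take the two Gaussian shocks to be the first two and standard normal. Put $v_\varphi=e_1\cos\varphi+e_2\sin\varphi$. Each
$$\tau_\varphi=I-2Bv_\varphi v_\varphi'B^{-1}$$
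is a symmetry. By Lemma B.2, at most two rows of its array both agree and contain an entry that is not $\tau_\varphi$-stable. Hence
$$\mathbb P(\text{agreement, and } B_1^* \text{ is not }\tau_\varphi\text{-stable})\le\frac2{M+1}.\tag{B.3}$$

Choose $\varphi$ with $\sin\varphi=1/\sqrt8$, and suppose that $x$ is stable for both $\tau_0$ and $\tau_\varphi$. The matrix
$$x^{-1}B(v_0v_0'-v_\varphi v_\varphi')B^{-1}x$$
has eigenvalue $\sin\varphi=1/\sqrt8$. By (B.2) it lies within $\gamma$ of $rr'-\tilde r\tilde r'$ for some $r,\tilde r\in\mathcal R$. The nonzero eigenvalues of this symmetric matrix are $\pm\sin\angle(r,\tilde r)$, of modulus at least $1/\sqrt2$. All its eigenvalues are therefore at distance at least $1/\sqrt8>\gamma$ from $1/\sqrt8$. This contradicts the Bauer–Fike theorem.

So no matrix is stable for both reflections. Adding (B.3) for the two angles proves (i).

**Part (ii).** Take $\tau$ as in Appendix B.3. Call a row *bad* if it agrees and the event in (ii) fails for it. It suffices to show that at most two rows are bad, so suppose that three are.

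By Lemmas B.2 and B.3, each entry $x$ of these rows has some $r(x)\in\mathcal R$ within $10^\circ$ of $x^{-1}b$. It is unique, because members of $\mathcal R$ are at least $45^\circ$ apart. For aligned entries $x,y$ of one row, $y^{-1}b=(y^{-1}x)x^{-1}b$ makes an angle of at most $\arcsin\eta<5^\circ$ with $x^{-1}b$. So $r(x)$ and $r(y)$ are less than $25^\circ$ apart, and hence equal.

Define $F(x)=(a-\theta c)'x\,r(x)$, which does not depend on the labeling of $x$. In a bad row, $\theta\notin\mathcal I(r)$ for the common value $r$. Thus $F$ has one strict sign throughout the row.

On the other hand, $r(\tau x)=-r(x)$, so (B.1) gives $F(\tau x)=-F(x)$. Since $x_{ml}=\tau x_{lm}$, any two of the three bad rows have opposite signs. This is impossible. ∎

### B.5. Proof of Proposition 3.2

Call column $j$ *unflagged* if $\max_i\Delta_{ij}\le\delta_T$. Choose $\epsilon_T\to0$ so that, with probability tending to one,
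$$\mathbb P^*(\|B^*B^{*\prime}-BB'\|>\epsilon_T)\le\epsilon_T.$$
We work on this event. All $o(1)$ terms below are deterministic.

**Unflagged columns concentrate.** Each entry of $B^*$ lies in a fixed interval $[-K,K]$ with bootstrap probability at least $1-\epsilon_T$. A normal law within $2\delta_T$ of its bootstrap law gives this interval mass $1-o(1)$, so its variance is $o(1)$.

Put $x^*=B^{-1}B^*$. Each unflagged column of $x^*$ is then within $o(1)$ of a data-dependent vector, with bootstrap probability $1-o(1)$. Since $x^{*\prime}x^*\to I$, these vectors are orthonormal up to $o(1)$.

Let $G$ be the coordinate subspace of the Gaussian shocks, with orthogonal projection $P_G$. Suppose that $n-k+1$ columns are unflagged. As $G^\perp$ has dimension $n-k$, the squared lengths of the projections of their vectors on $G$ sum to at least $1-o(1)$. One of the vectors is therefore within $o(1)$ of the compact set
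$$\mathcal K=\{v:|v|=1,\ |P_Gv|^2\ge1/n\}.$$

**Concentration near $\mathcal K$ has vanishing probability.** Fix $v\in\mathcal K$. Because $k\ge2$, there is a unit vector $g\in G$ with $0<(g'v)^2<1/2$. The reflection $\tau=I-2gg'$ is a symmetry of the shocks, and $0<v'\tau v<1$.

Thus $v$ and $\tau v$ are neither parallel nor orthogonal. Choose an open ball $O$ around $v$ and a number $\rho>0$ so small that no matrix with $\|x'x-I\|\le\rho$ has both a column in $\pm O$ and a column in $\pm\tau O$. Define
$$F_v(x)=\mathbf 1\{\|x'x-I\|\le\rho\}\big(\mathbf 1\{x\text{ has a column in }\pm O\}-\mathbf 1\{x\text{ has a column in }\pm\tau O\}\big).$$
This function ignores labels and satisfies $F_v(\tau x)=-F_v(x)$. By equivariance, $F_v(x^*)$ is an odd statistic of the resampled shocks.

Finitely many such balls cover a neighborhood of $\mathcal K$. If $n-k+1$ columns are unflagged and $T$ is large, then $\mathbb P^*(F_v(x^*)\le0)=o(1)$ for the center $v$ of one of these balls. By Proposition 2.2, each of these finitely many events has probability tending to zero. ∎

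### B.6. Proof of Proposition 4.1

**Lemma B.4.** *Let $z_i,d_i\in\mathbb R^n$, $i\le N$, be deterministic arrays with $N\to\infty$. Suppose that, for a constant $K$:*

*(a) $N^{-1}\sum|z_i|^2\le K$, and the sample covariance of the $z_i$ is at least $I/K$;*

*(b) $N\sum|d_i|^4\le K$;*

*(c) $N^{-1/2}\sum d_i\mathbf 1\{z_i\in C\}\to0$ for every dyadic cube $C$.*

*Then the dithered versions of $(z_i)$ and $(z_i+d_i)$, regarded as unordered samples, have total variation distance tending to zero.*

*Proof.* By (b), $\max_i|d_i|\to0$, and for every index set $J$,
$$\sum_{i\in J}|d_i|^2\le(K|J|/N)^{1/2}.\tag{B.4}$$

*Step 1: a common noise covariance.* Approximate $z\mapsto(1,z')$ by a linear combination of indicators of finitely many dyadic cubes. By (a), the error can be made uniformly small in the empirical $L^{4/3}$ norm. Hölder's inequality, (b) and (c) then give $N^{-1}\sum d_i(1,z_i')=o(N^{-1/2})$. With (B.4), the two sample covariances differ by $o(N^{-1/2})$.

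Using the same noise covariance for both samples therefore costs $o(1)$ in Kullback–Leibler divergence. We take this covariance to be $I$, after a linear change of variables that is bounded and has a bounded inverse.

*Step 2: interpolation.* Let $o_i=z_i+sd_i+\xi_i$, with $s\in[0,1]$ and independent standard normal $\xi_i$. For any symmetric function $\phi$ with $|\phi|\le1$,
$$\frac{d}{ds}\mathbb E\phi(o)=\mathbb E\Big[\phi(o)\sum_id_i'\xi_i\Big].\tag{B.5}$$

Partition $[-R,R)^n$, with $R$ an integer, into dyadic cubes of side $\varrho$. Within each cube $C$, divide the $N_C$ indices with $z_i\in C$ into groups of size $m$, leaving fewer than $m$ over. All ungrouped indices are treated singly.

Let $\mathcal F$ record the unordered values $o_i$ in each group and the value at each single index. Since $\phi(o)$ is $\mathcal F$-measurable, (B.5) is bounded in absolute value by the $L^2$ norm of $\sum_id_i'\mathbb E[\xi_i\mid\mathcal F]$. The contributions of different groups and single indices are independent with mean zero.

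*Step 3: one group.* In a group $J$ the means $z_i+sd_i$ differ by $O(\varrho)$ once $N$ is large. Given the unordered values, the probabilities of any two assignments of values to indices have ratio at most $\exp\{O(m\varrho)\operatorname{diam}(o_i:i\in J)\}$.

By dominated convergence, $\mathbb E[\xi_i\mid\mathcal F]$ differs from the group average of the $\xi_i$ by at most $\omega(m,\varrho)$ in mean square, where $\omega(m,\varrho)\to0$ as $\varrho\to0$. The group therefore contributes variance at most
$$\frac2m\Big|\sum_{i\in J}d_i\Big|^2+2m\,\omega(m,\varrho)\sum_{i\in J}|d_i|^2.$$

*Step 4: choice of groups.* Group the indices in a cube $C$ uniformly at random. By the variance bound for sampling without replacement, the expectation of $\sum_Jm^{-1}|\sum_{i\in J}d_i|^2$ is at most
$$\frac1m\sum_{z_i\in C}|d_i|^2+\frac1{N_C}\Big|\sum_{z_i\in C}d_i\Big|^2.$$
Fix a grouping that does at least this well. The second term is $o(N)/N_C$ by (c), and it is at most $(KN_C/N)^{1/2}$ by (B.4). So it tends to zero.

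By (a) and (B.4), the single indices contribute variance $O(1/R)+o(1)$. Altogether, uniformly in $s$ and $\phi$, the square of (B.5) has limit superior at most a constant times
$$1/R+1/m+m\,\omega(m,\varrho).$$
Let $\varrho\to0$, and then $m,R\to\infty$. ∎

Now let $z_1,\dots,z_N$ be the true innovations, or their differences, at the sampled dates. Write the actual input of the estimator as $z_i+d_i$ plus a common vector, which the estimator ignores. It suffices to show that (a) and (b) hold with $K=O_p(1)$ and that (c) holds in probability. The lemma then applies on events of probability arbitrarily close to one. Since the shock law may vary with $T$, and the lemma does not involve the estimator, the conclusion is uniform.

**Counting bounds.** Let $n_t$ be the number of times date $t$ is sampled. In all three schemes $N/T$ converges in probability to a positive constant, and $\mathbb E\sum_tn_t^2=O(T)$. For blocks, also $\mathbb P(I_i=I_{i'})\le1/(T-\ell+1)$ when $i\ne i'$. Condition (a) follows from Chebyshev's inequality.

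Fix a lag $j\ge1$. Let $J(i)$ be the date $j$ periods before a date entering $z_i$ or, for blocks, the date $I_{i-j}$. For all but $O_p(1)$ indices $i$, the date $J(i)$ does not enter $z_i$. For those indices $\mathbf 1\{z_i\in C\}u_{J(i)}$ has mean zero given the dates. Only $O_p(T)$ pairs of such terms share a date. Hence
$$T^{-1}\sum_i\mathbf 1\{z_i\in C\}\,u_{J(i)}\xrightarrow{p}0.\tag{B.6}$$

**Half-samples.** We have $\hat u_t-u_t=-(\hat\Pi-\Pi)Y_{t-1}$, with $\hat\Pi-\Pi=O_p(T^{-1/2})$. The fourth moments of $Y_{t-1}$ are bounded, which gives (b). Moreover, $Y_{t-1}$ is a sum of lagged innovations with geometrically decaying coefficients. Truncating this sum and applying (B.6) to each lag gives (c).

**Blocks.** The estimation error $\hat u_{I_i}-u_{I_i}$ is handled in the same way. The centering term $\mathbb E^*\hat u_{I_i}$ averages all but $\ell-1$ residuals, the omitted ones lying at the ends of the sample. It therefore equals a common $O_p(T^{-1/2})$ vector plus a remainder that is uniformly $O_p(\ell/T)=o_p(T^{-1/2})$. This remainder satisfies (b) and (c). We also obtain $\sum_i|u_i^*-z_i|^2=O_p(1)$.

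It remains to treat the re-estimation term $-(\hat\Pi^*-\hat\Pi)Y_{i-1}^*$. With probability tending to one, $Y_{i-1}^*$ is a sum of lagged $u^*$ whose coefficients obey a fixed geometric bound.

The counting bounds give $\mathbb E\|\sum_iz_iz_{i-j}'\|=O(\sqrt T)$ uniformly in $j\ge1$. By the Cauchy–Schwarz inequality, replacing $z$ by $u^*$ changes these sums by $O_p(\sqrt T)$, again uniformly in $j$. Hence $\sum_iu_i^*Y_{i-1}^{*\prime}=O_p(\sqrt T)$. The same bounds, with $T^{-1}\sum_i z_iz_i'\to BB'$ in probability, show that $T^{-1}\sum_iY_{i-1}^*Y_{i-1}^{*\prime}$ converges to the nonsingular matrix $\mathbb EY_tY_t'$. Therefore $\hat\Pi^*-\hat\Pi=O_p(T^{-1/2})$.

Minkowski's inequality gives $T^{-1}\sum_i|Y_{i-1}^*|^4=O_p(1)$, and so (b) holds. Finally, truncate the lag expansion of $Y_{i-1}^*$, replace $u_{i-j}^*$ by $z_{i-j}$, and apply (B.6) with $J(i)=I_{i-j}$. This gives (c).

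**Consequences.** Given the shocks, the replications are independent. For fixed $M$, their joint law therefore changes by $o_p(1)$ in total variation, which transfers Propositions 2.3 and 3.1. Each $\Delta_{ij}$ changes by $o_p(1)$. Since Proposition 3.2 holds for every sequence $\delta_T\to0$, it transfers as well. ∎
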